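# The Computational Price of Certifying Mixed Classifiers via Robust Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of an accurate classifier and a robust classifier is guaranteed to be robust only if the robust model keeps a probability margin under attack. We ask whether such a margin is harder to certify than a label, and answer the question for linear softmax models, whose label radius has a closed form. Let $c$ be the number of classes, let $\Lambda$ be the logarithmic slack with which the clean input meets the margin, and set $\Gamma=1+\log(c-1)/\Lambda$. A closed-form certificate is always within a factor $\Gamma$ of the margin radius. We prove that, under $\ell_\infty$ attacks, this factor is optimal for every constant $\Gamma$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same hardness holds for the true robust radius of a mixture of two linear models. We then determine the cost of doing better. If a $1/D$ fraction of each weight vector is effectively nonzero, an attack on random groups of classes estimates the radius to any fixed relative accuracy with $c^{O(D\Gamma)}$ trials, and this exponent is optimal under randomized Gap-ETH. For $\ell_p$ attacks with finite $p$ and bounded $\Gamma$, the attack runs in polynomial time for all weights, and the optimal exponent grows as $2^{\Theta(p)}$.

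## 1. Introduction

Adversarial robustness usually comes at the expense of clean accuracy. Bai, Anderson, Kim, and Sojoudi [1] recover much of this loss by averaging the output probabilities of an accurate model $g(\cdot)$ and a robust model $h(\cdot)$ with weights $1-\alpha$ and $\alpha$. Since $g(\cdot)$ can be arbitrarily wrong under attack, it is not enough for $h(\cdot)$ to keep its label. The probability of that label must stay ahead of every other probability by $(1-\alpha)/\alpha$.

This *robust margin* underlies the certificates in [1] and the design of the subsequent method MixedNUTS [2]. For empirically robust models, both works estimate it with gradient-based attacks, much as one estimates ordinary robustness. This raises a basic question: **is a margin harder to certify than a label?**

For ReLU networks, both tasks are intractable. We therefore study linear models, where the label is easy to certify and any difficulty must come from the margin. The answer is governed by
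$$\Gamma=1+\frac{\log(c-1)}{\Lambda},$$
where $c$ is the number of classes and $\Lambda$ is the clean log-odds of the predicted class, up to an additive term bounded in terms of $\alpha$. The results are arranged as follows.

- In Section 3, we convert a label certificate into a margin certificate at the loss of a factor $\Gamma$ in radius. We then prove that no efficient method guarantees a smaller constant factor under $\ell_\infty$ attacks. As a consequence, two models that can each be attacked optimally in closed form can have a mixture that is intractable to attack.
- In Section 4, we introduce an attack that targets a group of classes drawn from the model's own clean probabilities. Its guarantee also makes it a nearly exact certificate. We prove that the exponent of its running time is optimal up to a constant factor for $\ell_\infty$ attacks, and that the exponential growth of this exponent with $p$ is necessary for $\ell_p$ attacks.

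In particular, for dense weights and constant clean confidence, accurately estimating the $\ell_\infty$ margin radius takes time $c^{\Theta(\log c)}$, up to a polynomial in the input size.

## 2. Background and Related Works

### 2.1 Notations

We write $\|\cdot\|_{p*}$ for the dual of the $\ell_p$ norm, and all logarithms are natural. A model $h:\mathbb R^d\to\mathbb R^c$ outputs logits, and $\sigma\circ h_i$ is its softmax probability for class $i$.

Inputs to algorithms are rational and have total bit length $L$. A *$\rho$-approximation* of a radius $r^\star$ is a possibly randomized algorithm that returns a number in $[r^\star/\rho,\,r^\star]$ with probability at least $2/3$. The weight $\alpha\in(\frac12,1)$ is fixed, and implicit constants may depend on it.

### 2.2 Mixed Classifiers and Robust Margins

The mixed classifier of [1] predicts the class that maximizes $(1-\alpha)\,\sigma\circ g_i+\alpha\,\sigma\circ h_i$. Let $\mu=(1-\alpha)/\alpha\in(0,1)$, and let $y$ be the class that $h(\cdot)$ predicts at an input $x$.

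**Definition 2.1.** The *margin radius* $r_p^\star$ is the supremum of all $r$ such that
$$\sigma\circ h_y(x+\delta)-\max_{i\ne y}\sigma\circ h_i(x+\delta)\ge\mu\qquad\text{whenever }\|\delta\|_p\le r.$$

Bai et al. show that the mixture predicts $y$ within this radius for every $g(\cdot)$, with ties resolved in favor of $y$. They also show that some $g(\cdot)$ changes the prediction wherever the margin fails [1, Section 3.1]. Thus $r_p^\star$ is the best certificate that makes no assumption on the accurate model.

### 2.3 Related Certificates and Hardness Results

Kumar et al. [3] certify the confidence of smoothed classifiers, and Wei et al. [4] derive convex relaxations of the softmax for verification. The hardness results for ReLU networks [5, 6] rely on hidden units, and a recent one for attention [7] relies on bilinear scores. Neither feature is present here.

The closest earlier result comes from robust geometric programming [8], where one bounds a sum of exponentials over an uncertainty set. Chassein and Goerigk [9] proved that solving such programs exactly is coNP-hard. We determine how well the largest safe radius can be approximated, and at what cost.

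Our proofs use several established ideas. Turning satisfying partial assignments into objects of a new instance, taking products, and subsampling are the standard steps in clique hardness [10, 11, 12]. A gap in radius also requires control of the objects that agree only partly with a perturbation, which Lemma 3.4 provides. Our attack extends the MultiTargeted attack [13], and its analysis uses Maurey's empirical method [14], which has been applied to bilinear optimization [15] and to mode finding (see [16]). The reduction in Section 4.2 is in the spirit of birthday repetition [17].

## 3. Using a Label Certificate as a Margin Certificate

We work in the following setting throughout.

**Assumption 3.1.** The logits of $h(\cdot)$ are affine. Index the $n=c-1$ classes other than $y$ by $j\in[n]$, and write
$$u_j(\delta):=h_j(x+\delta)-h_y(x+\delta)=\beta_j+\langle w_j,\delta\rangle .$$
Some $w_j$ is nonzero, and the margin at $x$ is strictly larger than $\mu$.

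The label radius of such a model is $\min_j(-\beta_j)/\|w_j\|_{p*}$. To describe the margin radius, define
$$Q(\delta)=\sum_{j}e^{u_j(\delta)},\qquad F(\delta)=\log\frac{\max_j e^{u_j(\delta)}+\mu\,Q(\delta)}{1-\mu}.$$
We have $\sigma\circ h_y(x+\delta)=1/(1+Q(\delta))$, and the margin equals $(1-\max_je^{u_j})/(1+Q)$. Hence the margin is at least $\mu$ exactly when $F(\delta)\le0$. The function $F$ is convex, being a maximum of log-sum-exp functions, and it satisfies
$$\frac{\mu}{1-\mu}\,Q\;\le\; e^{F}\;\le\;\frac{1+\mu}{1-\mu}\,Q. \tag{3.1}$$

We call $\Lambda=-F(0)>0$ the *slack* and set $\Gamma=1+(\log n)/\Lambda$. For example, take $c=100$, $\alpha=0.85$, and clean confidence $0.99$, with the remaining probability spread evenly. Then $\Gamma\approx1.76$.

Applying the label formula to shifted logits gives
$$r_p^+=\min_{j:\,w_j\neq0}\ \frac{-\beta_j-\log\frac{1+\mu}{1-\mu}}{\|w_j\|_{p*}}.$$

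**Proposition 3.2.** For every $p\in[1,\infty]$, we have $r_p^+/\Gamma\le r_p^\star\le r_p^+$.

*Proof.* Let $F_2=\log\frac{1+\mu}{1-\mu}+\max_ju_j$. Then $F_2\le F\le F_2+\log n$, and $r_p^+$ is the largest radius on which $F_2\le0$. This gives the upper bound. If $\|\delta\|_p\le r_p^+$, then $F(\delta)\le\log n$, so convexity gives
$$F(\delta/\Gamma)\le-\Big(1-\frac1\Gamma\Big)\Lambda+\frac{\log n}{\Gamma}=0.\qquad\square$$

The two ends of this interval reflect two kinds of attack. Near $r_p^+$, the adversary promotes a single wrong class. Near $r_p^+/\Gamma$, it promotes a great many classes at once, and they drain the probability of $y$ although none comes close to winning.

### 3.1 Optimality under $\ell_\infty$ Attacks

We now show that these two situations cannot be distinguished efficiently.

**Theorem 3.3.** Fix $\Gamma_0>1$, $\rho\in[1,\Gamma_0)$, and $\zeta\in(0,\frac12)$. Given an instance with $\Gamma\le\Gamma_0$ and a radius $r\ge2$, it is NP-hard under randomized reductions to distinguish between the following cases:

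1. Some $\delta$ with $\|\delta\|_\infty\le r$ has $\sigma\circ h_y(x+\delta)\le\zeta$.
2. Every $\delta$ with $\|\delta\|_\infty\le\rho r$ has $\sigma\circ h_y(x+\delta)\ge1-\zeta$.

This holds even if $h(\cdot)$ is promised to predict $y$ on the whole ball of radius $\rho r$. Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no polynomial-time $\rho$-approximation of $r_\infty^\star$ on instances with $\Gamma\le\Gamma_0$.

We start from Chan's theorem for the Hadamard predicate [18, Theorem 1.1], in the following weakened form. Let $k\ge7$ be a constant such that $k+1$ is a power of two. Consider a list of constraints on $z\in\{\pm1\}^d$, each involving $k$ distinct variables and having exactly $k+1$ satisfying assignments. It is NP-hard to distinguish between the following cases:

- **Yes:** some $z$ satisfies at least half of the constraints.
- **No:** every $z$ satisfies at most a $2(k+1)2^{-k}$ fraction of them.

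Choose a constraint uniformly, and then choose one of its satisfying assignments uniformly. Record this partial assignment as a vector $a\in\{0,\pm1\}^d$ with $k$ nonzero entries. In the Yes case, some $z$ extends $a$ with probability at least $1/(2k+2)$. In the No case, every $z$ extends $a$ with probability at most $2\cdot2^{-k}$. The next lemma shows that the latter bound also controls partial agreement.

**Lemma 3.4.** In the No case, $\mathbb E\,e^{\theta\langle a,\delta\rangle}\le2e^{k\theta^2/2}$ for all $\theta\ge0$ and $\|\delta\|_\infty\le1$.

*Proof.* By convexity, we may assume that $\delta\in\{\pm1\}^d$. Draw $z$ with independent coordinates, where $z_i=\pm1$ with probability $e^{\pm\theta\delta_i}/(2\cosh\theta)$. For fixed $a$, the probability that $z$ extends $a$ is $e^{\theta\langle a,\delta\rangle}/(2\cosh\theta)^k$. Its average over $a$ is at most $2\cdot2^{-k}$. Therefore $\mathbb E\,e^{\theta\langle a,\delta\rangle}\le2\cosh^k\theta\le2e^{k\theta^2/2}$. $\square$

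A second lemma turns a distribution of weight vectors into a short list of classes.

**Lemma 3.5.** Let $w\in\mathbb R^d$ be a random vector with $\|w\|_1\le W$, and let $w_1,\dots,w_n$ be independent copies. Define
$$\phi(\delta)=\mathbb E\,e^{\langle w,\delta\rangle},\qquad\phi_n(\delta)=\frac1n\sum_je^{\langle w_j,\delta\rangle}.$$
Suppose that $R,M>0$ satisfy $nM\ge d\,e^{RW}$.

(a) If $\phi\le M$ on $[-R,R]^d$, then $\phi_n\le3M$ on this cube with probability at least $1-(2/e)^d$.

(b) If a fixed $\delta\in[-R,R]^d$ has $\phi(\delta)\ge M$, then $\phi_n(\delta)\ge M/2$ with probability at least $1-4/d$.

*Proof.* For $\delta$ in the cube, the variables $X_j=e^{\langle w_j,\delta\rangle-RW}$ lie in $[0,1]$.

For (a), let $A=nMe^{-RW}\ge d$, so that $\sum_j\mathbb EX_j\le A$. Since $\mathbb Ee^{X_j}\le\exp((e-1)\mathbb EX_j)$, Markov's inequality gives
$$\mathbb P\Big[\sum_jX_j>3A\Big]\le e^{(e-4)A}\le e^{-d}.$$
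A union bound over the $2^d$ vertices and the convexity of $\phi_n$ prove (a).

For (b), the variance of $\phi_n(\delta)$ is at most $e^{RW}\phi(\delta)/n\le\phi(\delta)^2/d$, and Chebyshev's inequality applies. $\square$

*Proof of Theorem 3.3.* After decreasing $\Gamma_0$ slightly, we may assume that $\kappa=1/(\Gamma_0-1)$ is rational. Choose a rational $\eta$ with $0<\eta\le\min\{\kappa,\frac12\}$ and
$$\frac{1+\kappa-\eta}{\kappa+2\eta}\ge\rho. \tag{3.2}$$
This is possible because the left side tends to $\Gamma_0$ as $\eta\to0$. Next, choose the arity $k$ so large that $\log(2k+2)\le\eta^2k/2$.

Take an instance of Chan's problem. By adding unused variables, we may assume that $d$ is large. Put
$$m=\lceil\log d\rceil,\qquad K=\eta km,\qquad n=\lceil e^K\rceil .$$
Then $n$ is polynomial in $d$, and $e^{\eta K}\ge d$ because $\eta^2k\ge1$.

Let $w=(a_1+\dots+a_m)/(km)$, where the $a_l$ are independent copies of $a$. Note that $\|w\|_1\le1$. Draw $n$ independent copies $w_j$ and define the model at $x=0$ by $h_y\equiv0$ and
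$$u_j(\delta)=\beta+\langle w_j,\delta\rangle,\qquad\beta=-(1+\kappa+\eta)K.$$
Thus $Q=ne^\beta\phi_n$. Finally, let
$$r=(\kappa+2\eta)K,\qquad r'=(1+\kappa-\eta)K.$$
We have $r'\ge K$, and $r'\ge\rho r$ by (3.2). For large $d$, we also have $r\ge2$.

*The promises.* By (3.1), $\Lambda\ge(\kappa+\eta)K-O(1)\ge\kappa\log n$ for large $d$, so $\Gamma\le\Gamma_0$. On the ball of radius $r'$, every $u_j$ is at most $\beta+r'=-2\eta K<0$. Hence $h(\cdot)$ predicts $y$ there.

*The Yes case.* For a suitable $z$, the event $\langle w,z\rangle=1$ has probability at least $(2k+2)^{-m}\ge e^{-\eta K/2}$. Therefore $\phi(rz)\ge M:=e^{r-\eta K/2}$. Since $nM\ge e^re^{(1-\eta/2)K}\ge de^r$, Lemma 3.5(b) applies with $R=r$. With probability $1-o(1)$,
$$Q(rz)\ge\tfrac12\,e^{K+\beta+r-\eta K/2}=\tfrac12\,e^{\eta K/2}.$$
This tends to infinity, so case 1 holds.

*The No case.* For $\|v\|_\infty\le1$, independence and Lemma 3.4 with $\theta=\eta$ give
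$$\phi(Kv)\le\big(2e^{k\eta^2/2}\big)^m\le e^{\eta K}.$$
Lemma 3.5(a) applies with $R=K$ and $M=e^{\eta K}$. With probability $1-o(1)$, we obtain $\phi_n(Kv)\le3e^{\eta K}$ for all such $v$. Moreover, $r'\langle w_j,v\rangle\le K\langle w_j,v\rangle+r'-K$. It follows that
$$Q(r'v)\le2e^{K}\cdot e^{\beta+r'-K}\cdot3e^{\eta K}=6e^{-\eta K}.$$
This tends to zero, so case 2 holds.

For the last claim, take $\zeta<\min\{\mu,(1-\mu)/2\}$. Then case 1 implies $r_\infty^\star<r$, whereas case 2 implies $r_\infty^\star\ge\rho r$. $\square$

Proposition 3.2 and Theorem 3.3 place the approximation threshold exactly at $\Gamma_0$. Since $\Gamma_0$ is arbitrary, no constant factor is achievable on unrestricted instances. The hard instances are also far from borderline, as the worst-case probability of $y$ is either almost zero or almost one.

### 3.2 Attacking the Mixed Classifier

The margin radius accounts for the worst possible $g(\cdot)$. The hardness persists when $g(\cdot)$ is known and linear, and when the mixing weight depends on the input as in [1, Section 4].

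**Corollary 3.6.** Fix $1\le\rho<\Gamma_0$ and $\frac12<\alpha_{\min}\le\alpha_{\max}<1$. Given affine models $g(\cdot)$ and $h(\cdot)$ that both predict $y$ at $x$, with $\Gamma\le\Gamma_0$, and a radius $r$, it is NP-hard under randomized reductions to distinguish between the following cases:

1. One perturbation with $\|\delta\|_\infty\le r$ fools the mixture for every weight in $[\alpha_{\min},\alpha_{\max}]$.
2. No perturbation with $\|\delta\|_\infty\le\rho r$ fools the mixture for any such weight.

*Proof.* Take an instance of Theorem 3.3 with small $\zeta$, and add an input coordinate $\delta_0$ that $h(\cdot)$ ignores. Fix a class $i\ne y$ and let $A=\lceil\log(c/\zeta)\rceil$. Set $g_y=0$ and $g_i=A(\delta_0-1)$, and set all other logits of $g(\cdot)$ to $-A$. Then $g(\cdot)$ predicts $y$ at $\delta_0=0$, and $\sigma\circ g_i\ge1-\zeta$ at $\delta_0=2\le r$.

In case 1 of the theorem, the attack extended by $\delta_0=2$ leaves mixed probability at most $\zeta$ on $y$. It places at least $(1-\alpha_{\max})(1-\zeta)>\zeta$ on $i$. In case 2, the mixed probability of $y$ leads every other by at least $\alpha_{\min}(1-2\zeta)-(1-\alpha_{\min})>0$. $\square$

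Thus mixing alone can hide adversarial examples from efficient attacks, even though the mixture is deterministic and smooth and each base model has a closed-form optimal attack.

The difficulty comes from the combined mass of the low-ranked classes. If the softmax of $h(\cdot)$ is restricted to its two largest logits, the margin condition becomes $F_2\le0$ and the margin radius is exactly $r_p^+$. This change also makes the mistakes of $h(\cdot)$ more confident, so it may lower the mixture's clean accuracy.

## 4. Tighter Certificates with Group-Targeted Attacks

The hard instances above combine the $\ell_\infty$ norm with very sparse weights. We now show that, for bounded $\Gamma$, both features are needed. We measure sparsity by
$$D=\max_{j:\,w_j\ne0}\ \frac{d\,\|w_j\|_2^2}{\|w_j\|_1^2}\in[1,d].$$
The ratio equals $D$ for a vector with entries of equal magnitude on a $1/D$ fraction of the coordinates. It is about $\pi/2$ for a long vector of independent standard Gaussians.

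The case $p=1$ is easy, because the convex function $F$ attains its maximum at one of the $2d$ vertices of the ball. We therefore assume that $p>1$.

### 4.1 The Group-Targeted Attack

Let $\pi^0_j=e^{\beta_j}/Q(0)$ be the clean output distribution of $h(\cdot)$, conditioned on the class not being $y$. One *trial of size $s$* consists of three steps:

1. Draw classes $j_1,\dots,j_s$ independently from $\pi^0$.
2. Find a unit $\ell_p$ vector $v$ that maximizes $\langle w_{j_1}+\dots+w_{j_s},v\rangle$.
3. Use bisection to find the largest $r\le r_p^+$ with $F(rv)\le0$.

Every trial returns an upper bound on $r_p^\star$. To state how many trials are needed, define
$$(\bar p,\tau)=\begin{cases}\big(2,\ 2/\sqrt{p-1}\big)&\text{if }1<p\le2,\\ (p,\ 2)&\text{if }2\le p<\infty,\\ \big(2,\ \sqrt D\big)&\text{if }p=\infty.\end{cases}$$

**Theorem 4.1.** For every $\varepsilon\in(0,1)$, there is a constant $C=C(\varepsilon,\alpha)$ with the following property. Suppose that $\Lambda\ge1$, and let
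$$T=(C\tau)^{\bar p}\,\Gamma^{\bar p-1},\qquad s_{\max}=\big\lceil(8\tau\Gamma/\varepsilon^2)^{\bar p}\big\rceil.$$
Run $\lceil c^T\rceil$ trials of each size $s\le s_{\max}$, and let $\hat r$ be the smallest result. Then, with probability at least $2/3$,
$$(1-\varepsilon)\,\hat r\le r_p^\star\le\hat r.$$
In particular, the running time is $c^{O(D\Gamma)}\,\mathrm{poly}(L)$ for $p=\infty$, and $c^{2^{O(p)}\Gamma^{p-1}}\mathrm{poly}(L)$ for $2\le p<\infty$.

*Proof.* Rescale the weights so that $r_p^\star=1$, and abbreviate $\|\cdot\|_{p*}$ to $\|\cdot\|$. Let $\delta^\star$ maximize $F$ on the unit ball. By continuity, $F(\delta^\star)=0$. Let $i$ maximize $u_j(\delta^\star)$, and define
$$b_j=\beta_j+\log\frac{\mu+\mathbb I(j=i)}{1-\mu},\qquad f(\delta)=\log\sum_je^{b_j+\langle w_j,\delta\rangle}.$$
Then $f\le F$, with equality at $\delta^\star$. Hence $\pi_j=e^{b_j+\langle w_j,\delta^\star\rangle}$ is a probability vector, and $\bar w=\sum_j\pi_jw_j$ is the gradient of $f$ at $\delta^\star$. By convexity,
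$$F(\delta)\ge\langle\bar w,\delta-\delta^\star\rangle\qquad\text{for all }\delta. \tag{4.1}$$
Since $F\le0$ on the unit ball, (4.1) implies that $\lambda:=\|\bar w\|=\langle\bar w,\delta^\star\rangle$. Taking $\delta=0$ gives $\lambda\ge\Lambda\ge1$.

*Large weight vectors.* Suppose that $\varepsilon\|w_j\|>\log(1/\pi_j)$ for some $j$. Then
$$-b_j=\log(1/\pi_j)+\langle w_j,\delta^\star\rangle\le(1+\varepsilon)\|w_j\|.$$
Consequently $\hat r\le r_p^+\le-b_j/\|w_j\|\le1+\varepsilon$, and the claim holds.

We may therefore assume that $\|w_j\|\le\varepsilon^{-1}\log(1/\pi_j)$ for all $j$. For $j\sim\pi$ and $t\ge0$, the probability that $\log(1/\pi_j)>\log n+t$ is at most $e^{-t}$. With $H=\log n+2$, it follows that
$$\lambda\le\big(\mathbb E_\pi\|w_j\|^2\big)^{1/2}\le H/\varepsilon. \tag{4.2}$$
Note also that $H/\lambda\le(\log n+2)/\Lambda\le2\Gamma$.

*Sampling from $\pi$.* Let $\hat w$ be the average of $s$ weight vectors whose indices are drawn independently from $\pi$. Then
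$$\mathbb E\|\hat w-\bar w\|\le\tau\,s^{-1/\bar p}\,\big(\mathbb E_\pi\|w_j\|^2\big)^{1/2}. \tag{4.3}$$
For finite $p$, this follows from symmetrization, which costs a factor of two, and the type inequalities for $q=p/(p-1)$ [19, Chapter 9]. For independent random signs $\xi_l$, these state that
$$\mathbb E\Big\|\sum_l\xi_lx_l\Big\|_q\le\begin{cases}\big(\sum_l\|x_l\|_q^q\big)^{1/q}&\text{if }q\le2,\\ \sqrt{q-1}\,\big(\sum_l\|x_l\|_q^2\big)^{1/2}&\text{if }q\ge2.\end{cases}$$
For $p=\infty$, it follows from
$$\mathbb E\|\hat w-\bar w\|_1\le\big(d\,\mathbb E_\pi\|w_j\|_2^2/s\big)^{1/2}$$
and the definition of $D$.

Take $s=\lceil(4\tau H/(\varepsilon^2\lambda))^{\bar p}\rceil\le s_{\max}$. By (4.2), (4.3), and Markov's inequality, the event $\mathcal A=\{\|\hat w-\bar w\|\le\varepsilon\lambda/2\}$ has probability at least $\frac12$. On this event, the direction $v$ from step 2 satisfies
$$\langle\bar w,v\rangle\ge\|\hat w\|-\varepsilon\lambda/2\ge(1-\varepsilon)\lambda.$$
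By (4.1), we have $F(rv)>0$ for all $r>1/(1-\varepsilon)$. Hence any trial in $\mathcal A$ proves the claim.

*Replacing $\pi$ with $\pi^0$.* By (3.1), $\mu Q(0)/(1-\mu)\le1$. Therefore
$$\frac{\pi_j}{\pi_j^0}=e^{\langle w_j,\delta^\star\rangle}\,\frac{(\mu+\mathbb I(j=i))\,Q(0)}{1-\mu}\le\Big(1+\frac1\mu\Big)e^{\langle w_j,\delta^\star\rangle}.$$
Taking logarithms and averaging gives $\mathrm{KL}(\pi\|\pi^0)\le\lambda+\log(1+1/\mu)=O(\lambda)$.

Let $P$ be the probability of $\mathcal A$ when the indices are drawn from $\pi^0$. The data-processing inequality, applied to the indicator of $\mathcal A$, gives
$$\tfrac12\log(1/P)\le s\,\mathrm{KL}(\pi\|\pi^0)+\log2=O(s\lambda).$$
Finally,
$$s\lambda\le\frac H\varepsilon+\Big(\frac{4\tau}{\varepsilon^2}\Big)^{\bar p}(2\Gamma)^{\bar p-1}H,$$
and $H=O(\log c)$. For large enough $C$, we obtain $P\ge2c^{-T}$. Some trial of size $s$ then lies in $\mathcal A$ with probability at least $1-e^{-2}$. Since $s_{\max}=O(T^2)$, the total time is $c^{O(T)}\mathrm{poly}(L)$. $\square$

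Finite precision causes no difficulty. Rounding errors in steps 2 and 3 can be absorbed into $\varepsilon$, and step 1 works with any distribution that is at least $\pi^0/2$ entrywise.

The last part of the proof explains why the clean probabilities are a good source of targets. An optimal attack moves the distribution over wrong classes by only $O(\lambda)$ in relative entropy. Guessing a useful target therefore costs $O(\lambda)$ nats, whereas enumeration costs $\log c$. Enumerating all groups of size at most $s_{\max}$ gives a deterministic certificate, with one more factor of $\Gamma$ in the exponent.

The certificate also applies to a network with an affine last layer. If the preceding feature map is Lipschitz into $\ell_p$, the margin radius of the last layer divided by the Lipschitz constant is a valid radius for the network.

### 4.2 The Optimality of the Running Time

Our lower bounds use the following hypothesis.

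**Assumption 4.2.** There are constants $\Delta\in\mathbb N$, $\gamma\in(0,1)$, and $\chi>0$ for which no randomized algorithm solves the following problem in time $O(2^{\chi N})$. The input is a number $\nu\in[\frac12,1]$ and an $N$-vertex multigraph with degrees between $1$ and $\Delta$. The task is to distinguish whether some cut contains at least a $\nu$ fraction of the edges (Yes), or every cut contains at most a $(1-\gamma)\nu$ fraction (No).

This follows from the randomized Gap Exponential Time Hypothesis, or Gap-ETH [20, 21], by the standard linear-size reductions to bounded-degree maximum cut [22].

**Theorem 4.3.** Suppose that Assumption 4.2 holds. Then there are constants $\rho_0>1$, $a_0>0$, and $C_0$ such that no $\rho_0$-approximation of $r_p^\star$ achieves any of the following, even on instances with $\Lambda\ge1$:

(a) Time $O(L^{a_0D_0\Gamma_0})$ for $p=\infty$, $D\le D_0$, and $\Gamma\le\Gamma_0$, where $D_0,\Gamma_0\ge C_0$ are any fixed numbers.

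(b) Time $L^{o(\log c)}$ for $p=\infty$, $D\le C_0$, and $\Lambda\le C_0$.

(c) Time $O(L^{2^{a_0p}})$ for any fixed finite $p\ge C_0$ and $\Gamma\le C_0$.

*Proof.* Let $\eta>0$ be a small rational constant depending on $\gamma$. Put $\rho_0=1+\eta$ and $R=\rho_0^2$, where we may assume that $R\le4/3$. The construction has two parameters: a constant integer $B\ge1$, which controls sparsity, and a rational $t\in(0,\eta]$, which controls $\Gamma$. Throughout, $N$ is large.

Given a graph with edge set $E$, form $m=\lfloor|E|/B\rfloor$ disjoint groups of $B$ edges. The degree bounds give
$$\frac N{4B}\le m\le\frac{\Delta N}{2B}.$$
From each group $l$, independently draw a uniform edge $\{i_l,i_l'\}$ and a uniform sign $\xi_l$. Also draw a uniform $\xi'\in\{\pm1\}^m$. With $e_i$ denoting the standard basis vectors of $\mathbb R^N$, set
$$w=t\,\Big(\sum_{l=1}^m\xi_l\,(e_{i_l}-e_{i_l'}),\ \ \eta\,\xi'\Big)\in\mathbb R^d,\qquad d=N+m.$$
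The last $m$ coordinates prevent cancellations from making $w$ too sparse. We always have
$$\eta tm\le\|w\|_1\le3tm,\qquad\|w\|_\infty\le\Delta t. \tag{4.4}$$
Let $V=2\nu t^2m\ge t^2m$. We only use values of $t$ for which $V$ exceeds a large constant depending on $\gamma$ and $\mu$.

*The moment generating function.* For $z\in\{\pm1\}^N$, let $\kappa_l(z)$ be the fraction of group $l$ that $z$ cuts. In the Yes case, some $z$ has $\sum_l\kappa_l(z)\ge\nu m-1$. By the concavity of the logarithm,
$$\log\phi(z,0)=\sum_l\log\big(1+\kappa_l(z)(\cosh2t-1)\big)\ge(\nu m-1)\log\cosh2t\ge\Big(1-\frac\gamma8\Big)V.$$
In the No case, every $z$ has $\sum_l\kappa_l(z)\le(1-\gamma)\nu(m+1)$. At each vertex of $[-R,R]^d$, and hence on the whole cube,
$$\log\phi\le(1-\gamma)\nu(m+1)\big(\cosh(2Rt)-1\big)+\frac{m\eta^2R^2t^2}2\le\Big(1-\frac{7\gamma}8\Big)V.$$
The final inequalities in both displays hold for small $\eta$, because $\log\cosh2t$ and $\cosh(2Rt)-1$ both equal $2t^2(1+O(\eta))$.

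*The classifier.* Draw $n=\lceil de^{4tm}\rceil$ independent copies $w_j$. Give them a common rational bias $\beta$ such that $ne^\beta$ is within a factor of two of $e^{-(1-\gamma/2)V}$. Lemma 3.5 applies with $W=3tm$ in both cases, since $M\ge1$ and $RW\le4tm$. With probability $1-o(1)$, it gives
$$\text{Yes: }\ Q(z,0)\ge\tfrac14e^{3\gamma V/8},\qquad\qquad\text{No: }\ Q\le6e^{-3\gamma V/8}\ \text{ on }[-R,R]^d. \tag{4.5}$$
By (3.1), we have $r_\infty^\star<1$ in the Yes case and $r_\infty^\star\ge R\ge\rho_0$ in the No case. A $\rho_0$-approximation therefore distinguishes them.

*The parameters.* Since $tm=\Omega(\sqrt m)$, we have $\log n\le5tm$. By (3.1), $\Lambda=(1-\gamma/2)V+O(1)$, so $\Lambda\ge V/4\ge1$. Together with (4.4) and $d\le5Bm$, this gives
$$\Gamma\le1+\frac{20}t,\qquad D\le\max_j\frac{d\,\|w_j\|_\infty}{\|w_j\|_1}\le\frac{5B\Delta}\eta.$$
The instance has size $L\le n^2$ and is built in time $O(n^2)$, where
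$$\log(n^2)\le\frac{5\Delta t}{B}\,N.$$
Thus an algorithm with running time $O(L^T)$ contradicts Assumption 4.2 whenever
$$1\le T\le\frac{\chi\log2}{5\Delta}\cdot\frac Bt. \tag{4.6}$$

For (a), take $B=\lfloor\eta D_0/(5\Delta)\rfloor$ and $t\in[20/(\Gamma_0-1),\,40/(\Gamma_0-1)]$. These choices are admissible when $C_0$ is large, and the right side of (4.6) is $\Omega(D_0\Gamma_0)$.

For (b), take $B=1$ and $t=\Theta(m^{-1/2})$, with a sufficiently large implicit constant. Then $D$ and $\Lambda$ are bounded, while $\log c$ and $\log L$ are $\Theta(\sqrt N)$. Time $L^{o(\log c)}$ would be $2^{o(N)}$.

For (c), take $t=\eta$ and $B=\lfloor\gamma\eta\rho_0^{p-2}/(32\Delta)\rfloor$. In the Yes case, (4.5) gives $r_p^\star<N^{1/p}$. In the No case, let $\|\delta\|_p\le\rho_0N^{1/p}$. Write $\delta=\delta'+\delta''$, where $\delta''$ contains the coordinates of magnitude greater than $R$. Then $\delta'\in[-R,R]^d$ and
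$$\|\delta''\|_1\le\|\delta\|_p^p/R^{p-1}\le N\rho_0^{2-p}.$$
By (4.4) and $N\le4Bm$, every class satisfies
$$\langle w_j,\delta''\rangle\le4B\Delta tm\,\rho_0^{2-p}\le\gamma V/8.$$
Hence (4.5) gives $Q(\delta)\le6e^{-\gamma V/4}$, and so $r_p^\star\ge\rho_0N^{1/p}$. Here $\Gamma\le1+20/\eta$, and the right side of (4.6) is $2^{\Omega(p)}$. $\square$

For every fixed ratio in $(1,\rho_0]$, the three parts match Theorem 4.1. The optimal exponent is $\Theta(D\Gamma)$ for $\ell_\infty$ attacks, and it becomes $\Theta(\log c)$ for dense weights with constant slack. For large finite $p$ and a fixed bound $\Gamma_0\ge C_0$ on $\Gamma$, it is $2^{\Theta(p)}$.

## 5. Conclusions

The margin that a mixed classifier needs from its robust base model is harder to certify than a label, even for linear models. Under $\ell_\infty$ attacks, polynomial-time methods lose exactly the factor $\Gamma=1+\log(c-1)/\Lambda$ in the worst case, for every constant value of $\Gamma$. Group-targeted attacks make this loss arbitrarily small, at a cost determined by the norm, the sparsity of the weights, and the clean confidence.

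These are worst-case statements as the number of classes grows, and they do not imply that the empirical evaluations in [1, 2] are inaccurate. For finite $p$, we have not determined the optimal dependence on $\Gamma$. In particular, Theorem 4.1 estimates the $\ell_2$ margin radius at constant slack in time $c^{O(\log c)}\mathrm{poly}(L)$, and we do not know whether polynomial time is possible.
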